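# A short proof of convergence of a descent method for the monotone second-order cone complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Pan proposed a derivative-free descent method for the second-order cone complementarity problem, based on the Fischer–Burmeister merit function with an added penalty. We give a short, self-contained proof of its global convergence when the mapping is continuously differentiable and monotone, the problem is strictly feasible, and the penalty is unbounded, as are both penalties specified in their paper. The main step is an exact difference formula, which gives the smoothness of the merit function without distinguishing the interior of the cone from its boundary. For monotone $R_{01}$-functions, including strongly monotone mappings, neither strict feasibility nor an unbounded penalty is needed. Two examples show that the unbounded penalty in the first result and monotonicity in the second, which the original statements omit, cannot be dropped.

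*MSC:* 26B05; 90C33

*Keywords:* Second-order cone; Complementarity; Fischer–Burmeister function; Descent method

## 1. Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for a vector $\zeta$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle F(\zeta),\zeta\rangle=0. \tag{1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, where $\mathcal K^{l}=\{(a_1,a_2)\in\mathbb R\times\mathbb R^{l-1}:\|a_2\|\le a_1\}$ and $\mathcal K^1=\mathbb R_+$. The Jordan product is defined on each block by $a\circ b=(\langle a,b\rangle,\ a_1b_2+b_1a_2)$. With squares and square roots taken for this product, the Fischer–Burmeister function and its merit function are

$$\phi(x,y)=(x^2+y^2)^{1/2}-x-y,\qquad \psi(x,y)=\tfrac12\|\phi(x,y)\|^2 .$$

Following Yamashita and Fukushima [15], one adds a continuously differentiable penalty $\psi_0:\mathbb R\to[0,\infty)$ with

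$$\psi_0(t)=0\quad(t\le0),\qquad \psi_0'(t)>0\quad(t>0), \tag{2}$$

and sets

$$\Psi(x,y)=\psi_0(\langle x,y\rangle)+\psi(x,y),\qquad f(\zeta)=\Psi(F(\zeta),\zeta),\qquad d(\zeta)=-\nabla_x\Psi(F(\zeta),\zeta).$$

Chen and Pan [2] minimize $f$ by a line search along $d$. Their main theorem [2, Proposition 3.1] states that, for a monotone and strictly feasible problem, the iterates have an accumulation point and all accumulation points solve (1).

Most of the work behind that theorem lies in three results quoted from Chen and Tseng [4]: $\psi$ is continuously differentiable, $d$ is a descent direction, and $f$ has bounded level sets. The difficulty is that the square root is not differentiable on the boundary of the cone. The analysis in [4] therefore separates the cases in which $x^2+y^2$ is an interior point, a nonzero boundary point, or zero, and it needs further estimates to match the resulting gradient formulas. The treatments of semidefinite and symmetric cones [9,10,14] handle singular points by passing to a subspace on which multiplication by $(x^2+y^2)^{1/2}$ is invertible. Finer regularity is established in [3,9], and a related descent method is studied in [12].

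Our proof avoids the analysis of singular points. We show that an element of the order interval $[-c,c]$ can be divided by $c$ with a uniformly bounded quotient, even if $c$ is singular. This turns the formula for a difference of squares into an exact identity

$$\psi(w')-\psi(w)=\langle G(w,w'),w'-w\rangle$$

with $G$ continuous. Differentiability, continuity of the gradient, and a single gradient formula valid everywhere follow together. The square root is never differentiated. The descent property and the boundedness of the iterates then take a few lines each.

The difference formula is the contribution of this note, and the other steps adapt known ideas. The gradient inequality follows Tseng's argument for matrices [14]; see Pan, Chang and Chen [11] for symmetric cones. Strict feasibility is used as in [4,15], and the line search is handled by a standard neighborhood argument (see [13]).

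We cover all three convergence results of [2], with two necessary corrections to their wording.

- Proposition 3.1 of [2] tacitly uses $\psi_0(t)\to\infty$ as $t\to\infty$. This holds for both penalties specified there, $\frac14\max\{0,t\}^4$ and $\frac12\max\{0,t\}^2$, but it does not follow from (2).
- Proposition 3.3 of [2], on $R_{01}$-functions, tacitly uses the monotonicity of $F$.

Section 4 shows that each statement is false without the missing hypothesis. Proposition 3.2 of [2], on strongly monotone mappings, is proved as stated.

As for notation, $a\preceq b$ means $b-a\in\mathcal K$, and $\pm b\preceq c$ means $-c\preceq b\preceq c$. The Jacobian of $F$ is $F'$. The mapping $F$ is *monotone* if $\langle F(\zeta)-F(\xi),\zeta-\xi\rangle\ge\rho\|\zeta-\xi\|^2$ for all $\zeta,\xi$ with $\rho=0$, and *strongly monotone* if this holds with some $\rho>0$. Problem (1) is *strictly feasible* if $\hat\zeta,F(\hat\zeta)\in\operatorname{int}\mathcal K$ for some $\hat\zeta$.

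## 2. Preliminaries

We use only the following basic facts about the Jordan product; see [6,7].

**Property 2.1.**

(a) *The product is bilinear and commutative, has an identity $e\in\operatorname{int}\mathcal K$, and satisfies $\langle a\circ b,c\rangle=\langle a,b\circ c\rangle$.*

(b) *The closed convex cone $\mathcal K$ is self-dual and contains all squares. Each $a\in\mathcal K$ has a unique square root in $\mathcal K$, which depends continuously on $a$.*

(c) *Every vector has a spectral factorization $\sum_i\lambda_ie_i$, where $\lambda_i\in\mathbb R$, $e_i=e_i^2\neq0$, $e_i\circ e_j=0$ for $i\ne j$, and $\sum_ie_i=e$.*

(d) *If $q\in\mathcal K$, then $P_uq:=2u\circ(u\circ q)-u^2\circ q\in\mathcal K$ for every $u$.*

To check (d) on one block, put $Ja=(a_1,-a_2)$ and $\det a=\langle a,Ja\rangle$. Then $P_uq=2\langle u,q\rangle u-(\det u)Jq$. This vector has first coordinate $\langle u^2,q\rangle\ge0$ and determinant $(\det u)^2\det q\ge0$, so it lies in the cone.

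The first lemma provides the division mentioned above. Part (a) is in the spirit of Douglas's lemma [5], in which majorization implies factorization.

**Lemma 2.1.** *Suppose that $\pm b\preceq c$.*

(a) *There is a vector $u$ with $c\circ u=b$ and $\|u\|\le\|e\|$.*

(b) *If $\langle c,v^2\rangle=0$, then $b\circ v=0$.*

**Proof.** (a) Take any $v$, with spectral factorization $\sum\lambda_ie_i$. Choose $s=\sum\pm e_i$ so that $s\circ v=\sum|\lambda_i|e_i$. Since $s^2=e$, we have $\|s\|=\|e\|$. Moreover,

$$\langle b,v\rangle=\sum\lambda_i\langle b,e_i\rangle\le\sum|\lambda_i|\langle c,e_i\rangle=\langle c\circ s,v\rangle .$$

Thus no $v$ strictly separates $b$ from the compact convex set $\{c\circ u:\|u\|\le\|e\|\}$, so $b$ belongs to this set.

(b) The two symmetric operators $h\mapsto(c\pm b)\circ h$ are positive semidefinite, because their quadratic forms are $\langle c\pm b,h^2\rangle$. At $h=v$ these forms add up to zero. Hence $(c+b)\circ v=(c-b)\circ v=0$, and we subtract. $\square$

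For a pair $(x,y)$ we write from now on

$$z=(x^2+y^2)^{1/2},\qquad \phi=z-x-y,\qquad p=x+\phi=z-y,\qquad q=y+\phi=z-x .$$

The next relations are known (see [7,8,14]). We include their proof.

**Lemma 2.2.** *We have $\pm x\preceq z$ and $\pm y\preceq z$. Furthermore,*

$$p,q\in\mathcal K,\qquad 2\,p\circ q=\phi^2,\qquad \langle p,q\rangle=\psi(x,y). \tag{3}$$

*In particular, $\phi=0$ implies $x,y\in\mathcal K$ and $\langle x,y\rangle=0$, so every zero of $f$ solves* (1).

**Proof.** Squaring $x=z-q$ gives $2z\circ q=y^2+q^2$. Let $q=\sum\lambda_ie_i$ be a spectral factorization. Taking the inner product with $e_i$, we get

$$2\lambda_i\langle z,e_i\rangle=\langle y^2,e_i\rangle+\lambda_i^2\|e_i\|^2 .$$

If $\lambda_i<0$, the left side is nonpositive and the right side is positive. Hence $q\in\mathcal K$, that is, $x\preceq z$. The other three inequalities follow because $z$ is unchanged when $x,y$ change sign or are interchanged. Finally, expanding gives $2(z-y)\circ(z-x)-\phi^2=z^2-x^2-y^2=0$, and the inner product of this identity with $e$ gives the last part of (3). $\square$

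We come to the main step, which uses Carathéodory's form of the definition of a derivative (see [1]).

**Lemma 2.3.** *The function $\psi$ is continuously differentiable. At every $(x,y)$ the equation $z\circ u=\phi$ has a solution, and every solution satisfies*

$$\nabla_x\psi=-q\circ u,\qquad \nabla_y\psi=-p\circ u. \tag{4}$$

**Proof.** Take two points $w=(x,y)$ and $w'=(x',y')$. For each of the quantities $a=x,y,z,\phi$, write $\bar a=(a+a')/2$ and $\Delta a=a'-a$. Averaging the inequalities of Lemma 2.2 gives $\pm\bar x\preceq\bar z$ and $\pm\bar y\preceq\bar z$, hence $\pm\bar\phi\preceq3\bar z$. By Lemma 2.1(a), the equation

$$\bar z\circ u=\bar\phi \tag{5}$$

has a solution with $\|u\|\le3\|e\|$. Define

$$G(w,w')=(\bar x\circ u-\bar\phi,\ \ \bar y\circ u-\bar\phi).$$

All solutions of (5) give the same value of $G$. Indeed, the difference $v$ of two solutions satisfies $\langle\bar z,v^2\rangle=\langle \bar z\circ v,v\rangle=0$, so $\bar x\circ v=\bar y\circ v=0$ by Lemma 2.1(b).

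It follows that $G$ is continuous. Let $(w_k,w_k')\to(w,w')$, and choose corresponding solutions with $\|u_k\|\le3\|e\|$. Every accumulation point of the bounded sequence $\{u_k\}$ solves (5) at $(w,w')$, and therefore $G(w_k,w'_k)\to G(w,w')$.

Now subtract the identities $z^2=x^2+y^2$ at the two points to obtain $\bar z\circ\Delta z=\bar x\circ\Delta x+\bar y\circ\Delta y$. The inner product with $u$ gives

$$\langle\bar\phi,\Delta z\rangle=\langle\bar x\circ u,\Delta x\rangle+\langle\bar y\circ u,\Delta y\rangle .$$

Consequently,

$$\psi(w')-\psi(w)=\langle\bar\phi,\Delta z-\Delta x-\Delta y\rangle=\langle G(w,w'),w'-w\rangle .$$

Since $G$ is continuous, $\psi$ is differentiable with continuous gradient $G(w,w)$. Substituting $\phi=z\circ u$ in $G(w,w)$ gives (4). $\square$

Thus $f$ is continuously differentiable, and $d$ is well defined and continuous.

**Lemma 2.4.** *If $F$ is monotone and $f(\zeta)>0$, then $\langle\nabla f(\zeta),d(\zeta)\rangle<0$.*

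**Proof.** Put $(x,y)=(F(\zeta),\zeta)$ and let $z\circ u=\phi$. Since $f(\zeta)>0$, Lemma 2.2 gives $\phi\ne0$. Then $u\circ\phi\neq0$, because $\langle z,u\circ\phi\rangle=\|\phi\|^2$. The spectral factorization of $u$ shows that $\pm u\preceq\kappa u^2$ for large $\kappa>0$, so Lemma 2.1(b), with $v=\phi$, forces $\langle u^2,\phi^2\rangle>0$. By (3), (4) and Property 2.1(d),

$$\langle\nabla_x\psi,\nabla_y\psi\rangle=\langle p,u\circ(u\circ q)\rangle=\tfrac12\langle p,P_uq\rangle+\tfrac14\langle u^2,\phi^2\rangle>0 .$$

Let $\tau=\psi_0'(\langle x,y\rangle)$, so that $\nabla_x\Psi=\tau y+\nabla_x\psi$ and $\nabla_y\Psi=\tau x+\nabla_y\psi$. By (2), $\tau\ge0$ and $\tau^2\langle x,y\rangle\ge0$. As $\psi$ is positively homogeneous of degree two, Euler's identity gives $\langle x,\nabla_x\psi\rangle+\langle y,\nabla_y\psi\rangle=2\psi$. Therefore

$$\langle\nabla_x\Psi,\nabla_y\Psi\rangle=\tau^2\langle x,y\rangle+2\tau\psi+\langle\nabla_x\psi,\nabla_y\psi\rangle>0 .$$

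Monotonicity gives $\langle d,F'(\zeta)d\rangle\ge0$ for $d=d(\zeta)$, and the chain rule yields

$$\langle\nabla f(\zeta),d\rangle=-\langle d,F'(\zeta)d\rangle-\langle\nabla_x\Psi,\nabla_y\Psi\rangle<0. \qquad\square$$

## 3. Main results

We state the method of [2] with stopping tolerance zero, as in the convergence analysis there.

**Algorithm 3.1.**

(Step 0) Fix $\zeta^0\in\mathbb R^n$, $\sigma\in(0,\frac12)$ and $\beta\in(0,1)$. Let $k=0$.

(Step 1) Stop if $f(\zeta^k)=0$.

(Step 2) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which $\zeta=\zeta^k$ satisfies

$$f(\zeta+t\,d(\zeta))\le(1-\sigma t^2)f(\zeta). \tag{6}$$

(Step 3) Put $\zeta^{k+1}=\zeta^k+t_kd(\zeta^k)$, increase $k$ by one, and return to Step 1.

If the algorithm stops, it has found a solution by Lemma 2.2, and we regard the sequence as constant from then on.

**Proposition 3.1.** *Let $F$ be continuously differentiable and monotone, and let $\psi_0$ satisfy* (2).

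(a) *Algorithm 3.1 is well defined, and every accumulation point of $\{\zeta^k\}$ solves* (1).

(b) *Suppose in addition that* (1) *is strictly feasible and that $f(\zeta^0)<\sup\psi_0$, which holds for every $\zeta^0$ if $\psi_0$ is unbounded. Then $\{\zeta^k\}$ is bounded, and so has an accumulation point.*

**Proof.** (a) Let $\zeta^*$ be any point with $f(\zeta^*)>0$. By Lemma 2.4,

$$\lim_{t\downarrow0}\frac{f(\zeta^*+t\,d(\zeta^*))-(1-\sigma t^2)f(\zeta^*)}{t}=\langle\nabla f(\zeta^*),d(\zeta^*)\rangle<0 .$$

So (6) holds strictly at $\zeta^*$ for some $t=\beta^j$. In particular, Step 2 always succeeds, and $\{f(\zeta^k)\}$ is nonincreasing.

By continuity, (6) holds with the same $t$ on a neighborhood $U$ of $\zeta^*$ on which $f>0$. Whenever $\zeta^k\in U$, we have $t_k\ge t$ and hence $f(\zeta^{k+1})\le(1-\sigma t^2)f(\zeta^k)$. If $\zeta^*$ were an accumulation point, this would happen infinitely often. Then $f(\zeta^k)\to0$, contrary to $f(\zeta^*)>0$. Every accumulation point is therefore a zero of $f$, and solves (1).

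(b) Choose $T$ with $\psi_0(T)>f(\zeta^0)$. At $(x,y)=(F(\zeta^k),\zeta^k)$, the inequality $f(\zeta^k)\le f(\zeta^0)$ gives $\langle x,y\rangle\le T$ and $\|\phi\|^2\le2f(\zeta^0)$. Let $\hat y$ and $\hat x=F(\hat y)$ lie in $\operatorname{int}\mathcal K$. By self-duality, there is $\delta>0$ with $\langle h,\hat x\rangle\ge\delta\|h\|$ for all $h\in\mathcal K$. From $p,q\in\mathcal K$ and $\langle x-\hat x,y-\hat y\rangle\ge0$ we obtain

$$\delta\|q\|\le\langle p,\hat y\rangle+\langle q,\hat x\rangle\le T+\langle\hat x,\hat y\rangle+\langle\phi,\hat x+\hat y\rangle .$$

The right side is bounded independently of $k$, and hence so is $\zeta^k=q-\phi$. $\square$

This completes the proof of the main theorem. The other two convergence results of [2] also follow from (3). We recall the relevant definition, written with distances; it agrees with [2, Definition 3.1] because the projection of $-a$ onto $\mathcal K$ has norm $\operatorname{dist}(a,\mathcal K)$.

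**Definition 3.1.** The mapping $F$ is an *$R_{01}$-function* if $\liminf_k\langle F(\xi^k),\xi^k\rangle/\|\xi^k\|^2>0$ whenever $\|\xi^k\|\to\infty$ and both $\operatorname{dist}(\xi^k,\mathcal K)$ and $\operatorname{dist}(F(\xi^k),\mathcal K)$ are $o(\|\xi^k\|)$.

**Proposition 3.2.** *Let $F$ be continuously differentiable, and let $\psi_0$ satisfy* (2).

(a) *If $F$ is a monotone $R_{01}$-function, then $\{\zeta^k\}$ is bounded and all its accumulation points solve* (1).

(b) *If $F$ is strongly monotone, then* (1) *has exactly one solution, and $\{\zeta^k\}$ converges to it.*

**Proof.** (a) By Proposition 3.1(a), only boundedness remains to be shown. Put $(x,y)=(F(\zeta^k),\zeta^k)$. The vector $\phi$ is bounded independently of $k$, and hence so is $h=F(e-\phi)+\phi$. Monotonicity at the points $y$ and $e-\phi$, together with (3), gives

$$0\le\langle p-h,q-e\rangle=\psi-\langle p,e\rangle-\langle h,q-e\rangle .$$

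Since $p\in\mathcal K$ and $e\in\operatorname{int}\mathcal K$, it follows that $\|p\|=O(1+\|y\|)$. Thus

$$\langle x,y\rangle=\langle p-\phi,q-\phi\rangle=3\psi-\langle\phi,p+q\rangle=O(1+\|y\|).$$

Both $x$ and $y$ are within distance $\|\phi\|$ of $\mathcal K$. A subsequence with $\|\zeta^k\|\to\infty$ would therefore contradict Definition 3.1.

(b) Since $\langle F(\xi),\xi\rangle\ge\rho\|\xi\|^2+\langle F(0),\xi\rangle$, the mapping $F$ is an $R_{01}$-function, and (a) applies. Any two solutions $\zeta,\xi$ satisfy

$$\rho\|\zeta-\xi\|^2\le-\langle F(\zeta),\xi\rangle-\langle F(\xi),\zeta\rangle\le0 .$$

So the bounded sequence $\{\zeta^k\}$ has exactly one accumulation point, which is the unique solution. $\square$

## 4. Examples

The following examples justify the two corrections made in Section 1. Both apply for all admissible $\sigma$ and $\beta$. We use the fact that, on a one-dimensional block with $z>0$, formula (4) reads $-\nabla_x\psi=(1-x/z)\phi$.

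**Example 4.1** (a bounded penalty). Let $\mathcal K=\mathbb R_+^2$, $\zeta=(s,r)$ and $F(\zeta)=(1-r,s)$. Then $F$ is monotone, and $(1,\frac12)$ is strictly feasible. Take $\psi_0(t)=t^2/(1+t^2)$ for $t>0$ and $\psi_0(t)=0$ otherwise, so that (2) holds. Since $\langle F(\zeta),\zeta\rangle=s$, we have $d=-\tau\zeta-\nabla_x\psi$ with $0\le\tau\le2/s^3$ for $s>0$. Consider the closed set

$$S=\{(s,r):\ s\ge56,\ \ 2+56/s\le r\le3\}.$$

On $S$, the first block has $1\le\phi\le4$ and $1\le1-x/z\le2$. The second block has $-r\le\phi\le0$ and $0\le1-x/z\le r^2/(2s^2)$. Therefore

$$\tfrac12\le d_1\le8,\qquad -14/s^2\le d_2\le0 .$$

For $(s',r')=(s,r)+td$ with $0<t\le1$, we obtain $s<s'\le2s$ and

$$0\le r-r'\le\frac{14t}{s^2}\le56\Big(\frac1s-\frac1{s'}\Big).$$

Hence $(s',r')\in S$, and the iterates starting from $(56,3)$ never leave $S$. This set contains no solution, because $1-r<0$ on it. By Proposition 3.1(a), the iterates have no accumulation point.

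A rotation by $\pi/4$ identifies $\mathbb R^2_+$ with $\mathcal K^2$ and preserves $\psi$, so the same failure occurs for a single second-order cone.

**Example 4.2** (a nonmonotone $R_{01}$-function). Let $\mathcal K=\mathbb R_+$ and $F(\zeta)=\zeta^2-5\zeta-1$, with any $\psi_0$ satisfying (2). Every sequence admitted in Definition 3.1 tends to $+\infty$, so $F$ is an $R_{01}$-function. At $\zeta^0=0$ we have $f=2$ and $d=4$. For $0<\zeta\le4$, however, $F(\zeta)\le-1-\zeta$, and so

$$\phi(F(\zeta),\zeta)\ge-2F(\zeta)-\zeta>2 .$$

Thus $f(\zeta^0+td)>f(\zeta^0)$ for all $t\in(0,1]$, and the first line search never terminates.

## 5. Final remarks

The singularity of the square root enters the proof only through equation (5). Its solution need not be unique, but it can be chosen bounded, and the ambiguity disappears on multiplication by $\bar x$ or $\bar y$. These two facts replace the boundary estimates on which the earlier proof depends.

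The lemmas and propositions above use nothing about the cone beyond Property 2.1, which holds in every Euclidean Jordan algebra [6]. Propositions 3.1 and 3.2 therefore hold, with the same hypotheses and proofs, over all symmetric cones, including the semidefinite cone of [15]. We have not addressed rates of convergence or the nonmonotone line search used in the experiments of [2].
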